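\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Stab}{Stab}
\DeclareMathOperator{\Red}{Red}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Sharp Bounds for Reductions from a Biased Measure\\ to the Uniform Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Keller showed that a function $f$ on the $p$-biased cube, $p\le 1/2$, can be encoded by a function $g$ on the uniform cube whose Fourier weight on each level $d$ is at least $\lambda^d$ times that of $f$, where $\lambda=p\lfloor\log_2(1/p)\rfloor/(1-p)$. We give a new encoding, which works for the powers of any finite probability space with smallest atom $p$ and achieves $\lambda=p(2\ln(1/p)-\ln\ln(1/p)+O(1))$ as $p\to0$. Up to the $O(1)$ term, this is optimal for every space and every level, among all measure-preserving encodings that depend neither on $f$ nor on the dimension. For $p\le1/4$ we also answer Keller's question of bounding the weight of his function $g$ from above on every level. His encoding carries level $d$ to levels near $r(p)d$, where $r(p)$ is expressed through the Takagi function, and we show that no encoding in the above class has a smaller factor.
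\end{abstract}

\section{Introduction}

\begin{definition}
Let $(\Omega,\nu)$ be a finite probability space with at least two points and with smallest atom $p>0$. Every $f:\Omega^n\to\R$ has a unique orthogonal decomposition $f=\sum_{S\subset\{1,\dots,n\}}f_S$, in which $f_S$ depends only on the coordinates in $S$ and has mean zero in each of them. The weight of $f$ on level $d$ and the influence of the $i$-th coordinate are
\[
W^d[f]=\sum_{|S|=d}\|f_S\|_2^2,\qquad
\Inf_i[f]=\sum_{S\ni i}\|f_S\|_2^2=\E\Var_{x_i}(f).
\]
The weights $W^{\le d}$ and $W^{>d}$ are defined similarly. We write $T_\rho f=\sum_S\rho^{|S|}f_S$ and $\Stab_\rho[f]=\langle f,T_\rho f\rangle$.
\end{definition}

The basic example is the biased cube: $\Omega=\{0,1\}$ with $\nu(1)=p\le1/2$, and product measure $\mu_p$. There $f_S=\hat f(S)\chi_S$, where $\chi_S(x)=\prod_{i\in S}(x_i-p)/\sqrt{p(1-p)}$.

One way to prove an inequality on $\Omega^n$ is to simulate the coordinates by fair bits and quote the inequality for the uniform measure. The strength of the outcome depends on how the simulation moves weight between levels. To avoid dyadic approximations, we take the bits from the infinite cube $\cC=\{0,1\}^{\N}$ with the uniform measure, and we identify finite or countable powers of $\cC$ with $\cC$.

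\begin{definition}
A \emph{gadget} is a measure-preserving map $h:\cC\to\Omega$. It transforms $f:\Omega^n\to\R$ into
\[
\Red_h(f)(y^1,\dots,y^n)=f\bigl(h(y^1),\dots,h(y^n)\bigr).
\]
The set of bits of $y^i$ is the \emph{block} $B_i$. More generally, a \emph{reduction} is any measure-preserving map $H:\cC\to\Omega^{\N}$. It transforms $f$, viewed as a function of the first $n$ coordinates, into $f\circ H$.
\end{definition}

On the biased cube, the usual choice \cite{BKKKL,FK} is the \emph{lexicographic gadget} $h_p$, the indicator of the event $\sum_{s\ge1}2^{-s}y_s\ge1-p$. Put $\ell=\lfloor\log_2(1/p)\rfloor$. The main theorem of Keller \cite{Keller}, stated there for dyadic $p$, is
\begin{equation}\label{eq:keller}
W^d[\Red_{h_p}(f)]\ge\Bigl(\frac{p\ell}{1-p}\Bigr)^dW^d[f].
\end{equation}
In applications it is combined with the fact that this gadget increases the sum of influences, and the sum of their squares, by a factor of $O(\ell)$ \cite{FK,Keller}.

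\medskip

Our main result improves the constant in \eqref{eq:keller} for small $p$, extends the inequality to every finite space, and retains the bounds on the influences. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and set
\[
M(s)=\int_\R x\,s\Phi(x)^{s-1}\phi(x)\,dx\quad(s>1),\qquad
\Lambda(a)=\frac{a\,M(1/a)^2}{(1-a)^2}\quad(0<a<1).
\]
For an integer $s$, $M(s)$ is the expected maximum of $s$ independent standard Gaussians. Throughout, $c$ and $C$ denote positive universal constants, which may change from line to line.

\begin{theorem}\label{thm:main}
Let $(\Omega,\nu)$ have smallest atom $p$, and let $0<\epsilon<1$. There is a gadget $h$ such that for all $n$ and all $f:\Omega^n\to\R$, the function $g=\Red_h(f)$ satisfies the following.
\begin{enumerate}
\item[(a)] For every $d\ge1$,
\[
W^d[g]\ge\bigl((1-\epsilon)\Lambda(p)\bigr)^d\,W^d[f].
\]
\item[(b)] For every $i$, with $L=C\epsilon^{-2}\ln(1/p)$,
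\[
\sum_{j\in B_i}\Inf_j[g]\le L\Inf_i[f],\qquad
\sum_{j\in B_i}\Inf_j[g]^2\le L\Inf_i[f]^2.
\]
\end{enumerate}
\end{theorem}

The next theorem shows that little more can be gained, even if the output coordinates share bits and the reduction is designed for a single level. Define
\[
c_d(\Omega)=\sup_H\inf_f\frac{W^d[f\circ H]}{W^d[f]},\qquad
\lambda_*(p)=\sup_{h:\cC\to\{0,1\},\ \E h=p}\frac{W^1[h]}{p(1-p)}.
\]
Here $H$ ranges over all reductions, and $f$ over all functions of finitely many coordinates with $W^d[f]>0$.

\begin{theorem}\label{thm:opt}
Let $(\Omega,\nu)$ have smallest atom $p$, and let $d\ge1$.
\begin{enumerate}
\item[(a)] $\Lambda(p)^d\le c_d(\Omega)\le\lambda_*(p)^d$. For the biased cube, $c_d(\Omega)=\lambda_*(p)^d$.
\item[(b)] As $p\to0$, both $\Lambda(p)$ and $\lambda_*(p)$ equal $p\bigl(2\ln\frac1p-\ln\ln\frac1p+O(1)\bigr)$.
\item[(c)] If a measure-preserving map $H^{(n)}:\cC\to\Omega^n$ is chosen separately for each $n$, then
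\[
\limsup_{n\to\infty}\ \inf_{f:\Omega^n\to\R}\frac{W^d[f\circ H^{(n)}]}{W^d[f]}\le\Bigl(\frac{2p\ln(1/p)}{1-p}\Bigr)^d.
\]
\end{enumerate}
\end{theorem}

Thus, as $p\to0$, the gain over \eqref{eq:keller} is $(2\ln2+o(1))^d$. When $p$ is not small, $\Lambda(p)$ can be less than Keller's constant. The exact constant $\lambda_*(p)$ for the biased cube is at least Keller's for every $p$.

\medskip

The main question left open in \cite{Keller} asks for a usable \emph{upper} bound on the weight of $\Red_{h_p}(f)$ on high levels. To answer it, let
\[
\tau(p)=\sum_{j\ge0}2^{-j}\dist(2^jp,\mathbb Z),\qquad r=r(p)=\frac{\tau(p)}{2p(1-p)}.
\]
Here $\tau$ is the Takagi function, and $r=\ell/2+O(1)$.

\begin{theorem}\label{thm:kernel}
Consider the biased cube with $p\le1/2$. There are probability distributions $K(k,\cdot)$ on $\{k,k+1,\dots\}$, with mean $rk$, such that for every $f$ and every $D\ge1$,
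\begin{equation}\label{eq:kernel}
W^D[\Red_{h_p}(f)]=\sum_{k=1}^DK(k,D)\,W^k[f].
\end{equation}
If $p\le1/4$, then for all $D\ge k\ge1$,
\begin{equation}\label{eq:upper}
K(k,D)\le\frac{C}{\sqrt{k\ell}}\exp\Bigl(-c\min\Bigl\{\frac{(D-rk)^2}{k\ell},\,|D-rk|\Bigr\}\Bigr).
\end{equation}
If $p$ is below a universal constant $p_0$ and $k\le D\le 3k\ell/4$, then
\begin{equation}\label{eq:lower}
K(k,D)\ge\frac{c}{\sqrt{k\ell}}\exp\Bigl(-C\,\frac{(D-rk)^2}{k\ell}\Bigr).
\end{equation}
\end{theorem}

Inequality \eqref{eq:keller} comes from the single term $k=D$ of \eqref{eq:kernel}. At level $\lfloor rd\rfloor$ the exponential loss disappears: for $p\le p_0$, the weight there is at least $c(d\ell)^{-1/2}W^d[f]$. Moreover, the factor $r(p)$ is exactly optimal.

\begin{theorem}\label{thm:dilation}
Consider the biased cube with a fixed $p\le1/2$, and let $r'>0$.
\begin{enumerate}
\item[(a)] If $r'>r(p)$, then $W^{\le r'd}[\Red_{h_p}(f)]\ge(1-o(1))W^{\le d}[f]$ as $d\to\infty$, uniformly in $n$ and $f$.
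\item[(b)] If $r'<r(p)$, there is $\beta=\beta(p,r')<1$ such that for every reduction $H$ and every $d\ge1$, some set $S$ of size $d$ satisfies $W^{\le r'd}[\chi_S\circ H]\le\beta^d$.
\end{enumerate}
\end{theorem}

The four theorems are proved in Section~\ref{sec:reduction}. Section~\ref{sec:applications} gives three applications. Section~\ref{sec:discussion} describes the earlier work we build on and lists some open questions.

\section{The Reduction}\label{sec:reduction}

\subsection{Lower Bound on the Weight on a Fixed Level}

We first observe that for a gadget it is enough to treat one coordinate.

\begin{lemma}\label{lem:tensor}
For any gadget $h$, we have $W^D[\Red_h(f)]=\sum_SW^D[\Red_h(f_S)]$. If $W^1[v\circ h]\ge\lambda\Var(v)$ for all $v:\Omega\to\R$, then $W^d[\Red_h(f)]\ge\lambda^dW^d[f]$ for all $f$ and $d$.
\end{lemma}

\begin{proof}
The function $\Red_h(f_S)$ is a linear combination of products $\prod_{i\in S}v_i(h(y^i))$ with $\E v_i=0$. Hence each set in its Walsh expansion meets exactly the blocks $B_i$ with $i\in S$. This gives the first claim.

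Let $A$ be the linear map that sends a mean-zero $v$ to the first-level part of $v\circ h$. By assumption, its singular values are at least $\sqrt\lambda$. If $|S|=d$, the level-$d$ part of $\Red_h(f_S)$ is $A^{\otimes S}f_S$, whose squared norm is at least $\lambda^d\|f_S\|_2^2$. Now sum over $S$.
\end{proof}

\subsubsection{The gadget}

Fix $m\ge1$. For $z\in\cC$, put $|z|_m=z_1+\dots+z_m$ and $V(z)=\sum_{t\ge1}2^{-t}z_{m+t}$, and define
\[
U(z)=2^{-m}\sum_{k<|z|_m}\binom mk+2^{-m}\binom m{|z|_m}V(z).
\]
So $U$ ranks the points by the Hamming weight of their first $m$ bits, and uses the other bits to break ties. It is uniformly distributed on $[0,1]$. We also put
\[
G=\Phi^{-1}(U),\qquad \xi=\frac{2|z|_m-m}{\sqrt m}.
\]
Then $G$ is a standard Gaussian, and $\xi$ is a function of norm one on the first level.

The input of the gadget is a family $(z^\omega)_{\omega\in\Omega}$ of independent points of $\cC$. Writing $\nu_\omega$ for the mass of $\omega$, let
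\[
t_\omega=\frac{-\ln U(z^\omega)}{\nu_\omega},\qquad h=\operatorname*{arg\,min}_{\omega\in\Omega}t_\omega .
\]
The $t_\omega$ are independent exponential variables with rates $\nu_\omega$. Hence ties have probability zero and $h$ has law $\nu$.

For a fixed $\omega$ with $\nu_\omega=a$, let $t^*=\min_{\omega'\ne\omega}t_{\omega'}$, and let $\omega^*$ be the index attaining this minimum. By the standard properties of exponential variables, $z^\omega$, $t^*$ and $\omega^*$ are independent, $t^*$ is exponential with rate $1-a$, and $\Pr[\omega^*=\omega']=\nu_{\omega'}/(1-a)$.

\begin{lemma}\label{lem:race}
Let $a=\nu_\omega$ and $s=1/a$. For any $v:\Omega\to\R$ and any $\zeta\in L^2(\cC)$ of mean zero,
\[
\E[\zeta(z^\omega)\,v(h)]=\frac{a}{1-a}\,\bigl(v(\omega)-\E v\bigr)\,\E[\zeta\cdot sU^{s-1}].
\]
\end{lemma}

\begin{proof}
Write $v(h)=v(\omega^*)+1_{\{t_\omega<t^*\}}(v(\omega)-v(\omega^*))$. The first term is independent of $z^\omega$ and contributes zero. In the second term, $v(\omega)-v(\omega^*)$ is independent of $(z^\omega,t^*)$ and has mean $(v(\omega)-\E v)/(1-a)$. Finally, $\Pr[t_\omega<t^*\mid z^\omega]=e^{-(1-a)t_\omega}=U(z^\omega)^{s-1}$.
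\end{proof}

\subsubsection{Two estimates}

The first estimate shows that the smallest atom is the worst one.

\begin{lemma}\label{lem:monotone}
The function $\Lambda$ is nondecreasing on $(0,1)$.
\end{lemma}

\begin{proof}
Let $J=\phi/\Phi$, $\psi=-\ln\Phi$ and $w(x)=J(x)+x$. Then $\psi'=-J$ and $J'=-Jw$. Also $w>0$, because $-J(x)$ is the mean of a standard Gaussian conditioned to be less than $x$. Sampford's inequality \cite{Sampford} states that $(J(x)+x)(2J(x)+x)>1$ for all $x$, that is, $w(w+J)>1$. The function $F=2\psi-J/w$ tends to $0$ at $+\infty$, and
\[
F'=\frac{J\,(1-w(w+J))}{w^2}<0 .
\]
So $F>0$, which means that $(\ln(J^2/\psi))'=-2w+J/\psi<0$. Thus $J/\sqrt\psi$ is decreasing.

Let $\mathcal E$ be exponential with mean one. Then $G_s=\psi^{-1}(\mathcal E/s)$ has distribution function $\Phi^s$ and increases with $s$. Integration by parts gives $M(s)=(s-1)\E J(G_s)$. Therefore
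\[
\sqrt{\Lambda(1/s)}=\frac{\sqrt s\,M(s)}{s-1}=\E\Bigl[\sqrt{\mathcal E}\,\frac{J(G_s)}{\sqrt{\psi(G_s)}}\Bigr],
\]
and the right-hand side decreases with $s$.
\end{proof}

The function $M$ is positive and increasing. The classical expansion of the Gaussian maximum \cite[Section 28.6]{Cramer} gives
\begin{equation}\label{eq:max}
M(s)^2=2\ln s-\ln\ln s+O(1)\qquad(s\to\infty).
\end{equation}
Hence $M(s)\ge c\sqrt{\ln(2s)}$ for $s\ge2$. For $1<s\le2$, Lemma~\ref{lem:monotone} gives $M(s)=(s-1)\sqrt{\Lambda(1/s)/s}\ge c(s-1)$.

Note that $M(s)=\E[G\cdot sU^{s-1}]$. The second estimate compares it with $M_m(s)=\E[\xi\cdot sU^{s-1}]$.

\begin{lemma}\label{lem:coupling}
For all $s>1$, $|M_m(s)-M(s)|\le CM(s)\sqrt{\ln(2s)/m}$.
\end{lemma}

\begin{proof}
The variables $|z|_m$ and $G$ are coupled by their quantiles. For this coupling, Tusn\'ady's inequality \cite{BM} states that $\bigl||z|_m-m/2-\sqrt m\,G/2\bigr|\le1+G^2/8$. Hence $|\xi-G|\le(2+G^2/4)/\sqrt m$.

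Suppose that $s\ge2$. The probability density $sU^{s-1}$ is at most $s$, so
\[
\E[G^2\cdot sU^{s-1}]\le\int_0^\infty\min(1,2se^{-x/2})\,dx=2\ln(2s)+2 .
\]
Thus $|M_m(s)-M(s)|\le C\ln(2s)/\sqrt m$.

Suppose that $s\le2$. Since $\xi-G$ has mean zero, $M_m(s)-M(s)=\E[(\xi-G)(sU^{s-1}-1)]$. We have $|sU^{s-1}-1|\le(s-1)(1-\ln U)$, and so $|M_m(s)-M(s)|\le C(s-1)/\sqrt m$.

In both cases the claim follows from the lower bounds on $M(s)$ above.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $m=\lceil C\epsilon^{-2}\ln(1/p)\rceil$ with $C$ large. By Lemma~\ref{lem:coupling}, $M_m(s)\ge(1-\epsilon/2)M(s)$ for all $1<s\le1/p$. The functions $\xi(z^\omega)$, $\omega\in\Omega$, are orthonormal and lie on the first level. So Bessel's inequality and Lemmas~\ref{lem:race} and~\ref{lem:monotone} give
\begin{align*}
W^1[v\circ h]&\ge\sum_\omega\frac{\nu_\omega^2M_m(1/\nu_\omega)^2}{(1-\nu_\omega)^2}\,(v(\omega)-\E v)^2\\
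&\ge(1-\epsilon)\sum_\omega\nu_\omega\Lambda(\nu_\omega)(v(\omega)-\E v)^2
\ \ge\ (1-\epsilon)\Lambda(p)\Var(v).
\end{align*}
Lemma~\ref{lem:tensor} completes the proof.
\end{proof}

\subsection{Upper Bound on the Influences}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $v:\Omega\to\R$. Fix $\omega$, and put $a=\nu_\omega$ and $b=\min(a,1-a)\ge p$. Let $\kappa_j$ be the probability that flipping the $j$-th bit of $z^\omega$ changes the truth value of $t_\omega<t^*$. When this happens, $h$ switches between $\omega$ and $\omega^*$. Otherwise $h$ is unchanged. Since $\omega^*$ is independent of $(z^\omega,t^*)$, the influence of this bit on $v\circ h$ is
\[
\frac{\kappa_j}4\sum_{\omega'}\frac{\nu_{\omega'}}{1-a}\,(v(\omega)-v(\omega'))^2 .
\]

The event $t_\omega<t^*$ has probability $a$, so $\kappa_j\le2b$ for all $j$. Given $t^*$ and the first $m$ bits of $z^\omega$, this event has the form $V(z^\omega)>x$ for some $x\in[0,1]$. Bit $m+t$ can affect it only if the first $t-1$ binary digits of $V(z^\omega)$ agree with those of $x$. Hence $\kappa_{m+t}\le2^{1-t}$, and
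\[
\sum_j\kappa_j\le2bm+\sum_{t\ge1}\min(2b,2^{1-t})\le2bm',\qquad m'=m+\log_2(1/p)+2 .
\]
Since $b/(1-a)\le2a$, summing over $\omega$ gives
\[
\sum_j\Inf_j[v\circ h]\le m'\sum_{\omega,\omega'}\nu_\omega\nu_{\omega'}(v(\omega)-v(\omega'))^2=2m'\Var(v).
\]
Apply this to $f$ as a function of $x_i$, and average over the other coordinates. This proves the first inequality. The second follows from the first, because $\Inf_j[g]\le\E\Var_{y^i}(g)=\Inf_i[f]$ for each $j\in B_i$.
\end{proof}

\subsection{Bounds on All Levels for the Lexicographic Gadget}

The Walsh coefficients of $h_p$ were computed in \cite{Keller}. For a finite nonempty $S$ with $\max S=s$,
\[
|\hat h_p(S)|=b_s:=\dist(p,2^{1-s}\mathbb Z).
\]
Indeed, the first $s-1$ bits select a dyadic interval of length $2^{1-s}$. Only an interval with $1-p$ in its interior contributes to $\hat h_p(S)$, and its contribution is, up to sign, the distance from $1-p$ to its nearer endpoint. As $h_p$ is monotone and Boolean, $\Inf_s[h_p]=b_s/2$. Thus, for every $p\in[0,1]$,
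\begin{equation}\label{eq:takagi}
\sum_s\Inf_s[h_p]=\tau(p)/2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
\emph{The formula.} Let $X$ be a random variable with $\Pr[X=j]=W^j[h_p]/(p(1-p))$ for $j\ge1$, and let $X_1,X_2,\dots$ be independent copies. By \eqref{eq:takagi}, $\E X=r$. If $|S|=k$, then $\Red_{h_p}(\chi_S)$ is a product of $k$ copies of $(h_p-p)/\sqrt{p(1-p)}$ on disjoint blocks. Its weight on level $D$ is therefore
\[
K(k,D):=\Pr[X_1+\dots+X_k=D].
\]
Lemma~\ref{lem:tensor} now gives \eqref{eq:kernel}.

\smallskip
\emph{The law of $X$.} Define $Y$ by $\Pr[Y=s]=2^{s-1}b_s^2/(p(1-p))$ for $s\ge1$. Since $|\hat h_p(S)|$ depends only on $\max S$, the variable $X$ has the law of $1+\Bin(Y-1,1/2)$. In particular, $\eta:=\E[Y-1]=2(r-1)$.

We have $b_s=p$ for $s\le\ell$, and $b_s\le2^{-s}$ for all $s$. It follows that
\[
p\ell\le\tau(p)\le p(\ell+2),\qquad \ell-2\le\eta\le4\ell,\qquad \Pr[Y=s]\le2^{1-|s-\ell|}.
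\]
Because $1/2<\ln2$, the last bound implies $\E[(Y-\E Y)^2e^{|Y-\E Y|/2}]\le C$. Hence $\Var(Y)\le C$, and Taylor's formula gives a universal $C_0$ with
\begin{equation}\label{eq:mgfY}
\E e^{w(Y-1)}\le e^{\eta w+C_0w^2}\qquad(|w|\le1/2).
\end{equation}

\smallskip
\emph{The upper bound.} Let $p\le1/4$. Then $\eta\ge\Pr[Y\ge2]=1-p/(1-p)\ge2/3$, and so $\eta\ge\ell/3$. Let $z=e^{t+i\theta}$ with $|t|\le1/4$ and $|\theta|\le\pi$. From $|1+z|^2=(1+e^t)^2-4e^t\sin^2(\theta/2)$ we get, for any $0<\gamma\le1/40$,
\[
\Bigl|\frac{1+z}2\Bigr|\le e^w,\qquad\text{where } w=\frac t2+\frac{t^2}8-\gamma\theta^2 .
\]
Here $|w|\le1/2$ and $w^2\le t^2+2\pi^2\gamma^2\theta^2$. Fix $\gamma$ so small that $2\pi^2C_0\gamma\le1/3\le\eta/2$. By \eqref{eq:mgfY},
\begin{equation}\label{eq:mgfX}
|\E z^X|=\Bigl|z\,\E\Bigl(\frac{1+z}2\Bigr)^{Y-1}\Bigr|\le e^{t+\eta w+C_0w^2}\le\exp(rt+C\ell t^2-c\ell\theta^2).
\end{equation}
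Fourier inversion yields
\[
K(k,D)\le\frac{e^{-tD}}{2\pi}\int_{-\pi}^\pi|\E z^X|^k\,d\theta\le\frac{C}{\sqrt{k\ell}}\exp\bigl(Ck\ell t^2-t(D-rk)\bigr).
\]
Choose $t$ with the sign of $D-rk$ and with $|t|=\min\{|D-rk|/(2Ck\ell),1/4\}$. This gives \eqref{eq:upper}.

\smallskip
\emph{The lower bound.} The sum $X_1+\dots+X_k$ has the law of $k+\Bin(Z,1/2)$, where $Z$ is a sum of $k$ independent copies of $Y-1$. By Chebyshev's inequality, $|Z-k\eta|\le C\sqrt k$ with probability at least $1/2$. If $p_0$ is small enough, then on this event $3k\ell/4\le Z\le5k\ell$. Hence $j=D-k$ satisfies $0\le j\le Z$ and $|j-Z/2|\le|D-rk|+C\sqrt k$. Now \eqref{eq:lower} follows from the standard consequence of Stirling's formula
\[
2^{-Z}\binom Zj\ge\frac c{\sqrt Z}\exp\Bigl(-\frac{4(j-Z/2)^2}Z\Bigr)\qquad(0\le j\le Z).\qedhere
\]
\end{proof}

\subsection{Optimality Among All Reductions}

For upper bounds it suffices to consider the biased cube. Indeed, composing each output coordinate with the indicator of a smallest atom turns a reduction for $\Omega$ into one for $\mu_p$. Under this map, $\chi_S$ pulls back to a function of norm one on level $|S|$.

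So let $H=(H_1,H_2,\dots)$ be a reduction for $\mu_p$, and put $g_i=(H_i-p)/\sqrt{p(1-p)}$. For $0<\rho<1$, let $(y,y')$ be a $\rho$-correlated pair of points of $\cC$, so that $\E[F(y)F'(y')]=\langle F,T_\rho F'\rangle$. With $\zeta_i=g_i(y)g_i(y')$, we have
\begin{equation}\label{eq:overlap}
\Stab_\rho[\chi_S\circ H]=\E\prod_{i\in S}\zeta_i .
\end{equation}
We will also use the trivial bound $W^{\le D}[F]\le\rho^{-D}\Stab_\rho[F]$. Define
\[
\sigma(\rho)=\sup_{h:\cC\to\{0,1\},\ \E h=p}\frac{\Stab_\rho[h-p]}{p(1-p)} .
\]
The following proposition says that, in the worst case, sharing bits between the output coordinates does not increase noise stability.

\begin{proposition}\label{prop:product}
For every reduction $H$, every $d\ge1$ and every $0<\rho<1$,
\[
\inf_{|S|=d}\Stab_\rho[\chi_S\circ H]\le\sigma(\rho)^d .
\]
\end{proposition}

\begin{proof}
The $\zeta_i$ are uniformly bounded, so a subsequence converges weakly in $L^2$ to some $R(y,y')$. We claim that $|R|\le\sigma(\rho)$ almost surely.

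Fix $N$. For $x\in\{0,1\}^N$, let $H_{i,x}$ and $g_{i,x}$ be the restrictions obtained by setting the first $N$ bits to $x$. The $g_i$ are orthonormal, so they tend weakly to zero. Hence $\E H_{i,x}\to p$ as $i\to\infty$. Since $\cC$ has no atoms, changing $H_{i,x}$ on a set of measure $o(1)$ gives a Boolean function of mean exactly $p$. Therefore $\Stab_\rho[g_{i,x}]\le\sigma(\rho)+o(1)$. As $T_\rho$ is positive semidefinite, the Cauchy--Schwarz inequality gives
\[
\bigl|\E[\zeta_i\mid y_{\le N}=x,\ y'_{\le N}=x']\bigr|=|\langle g_{i,x},T_\rho g_{i,x'}\rangle|\le\sigma(\rho)+o(1).
\]
Thus $|\E[R\mid y_{\le N},y'_{\le N}]|\le\sigma(\rho)$ for every $N$, and the claim follows by martingale convergence.

Now let $\delta>0$. By weak convergence, we can choose $i_1<\dots<i_d$ one after another so that for each $k$,
\[
\bigl|\E[\zeta_{i_1}\cdots\zeta_{i_{k-1}}(\zeta_{i_k}-R)R^{d-k}]\bigr|\le\delta .
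\]
Summing over $k$ gives $\E[\zeta_{i_1}\cdots\zeta_{i_d}]\le\E R^d+d\delta\le\sigma(\rho)^d+d\delta$. By \eqref{eq:overlap}, this proves the proposition.
\end{proof}

\subsubsection{The constant on a fixed level}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
(a) Theorem~\ref{thm:main} gives $c_d(\Omega)\ge\Lambda(p)^d$. On the biased cube the mean-zero functions of one coordinate form a one-dimensional space, so Lemma~\ref{lem:tensor} gives $c_d(\Omega)\ge\lambda_*(p)^d$.

For the upper bound, note that $\sigma(\rho)\le\lambda_*(p)\rho+\rho^2$. By Proposition~\ref{prop:product},
\[
\inf_{|S|=d}W^{\le d}[\chi_S\circ H]\le\rho^{-d}\sigma(\rho)^d\le(\lambda_*(p)+\rho)^d .
\]
Let $\rho\to0$.

\smallskip
(b) For $\Lambda$ this follows from \eqref{eq:max}. Since $\lambda_*\ge\Lambda$ by (a), it remains to bound $\lambda_*$ from above, which is a standard argument. Let $h$ be Boolean with mean $p$. Then $\sqrt{W^1[h]}=\E[hF]$ for some $F=\sum_ja_j(-1)^{y_j}$ with $\sum_ja_j^2=1$. By a theorem of Pinelis \cite{Pinelis}, every such $F$ satisfies $\Pr[F>x]\le C(1-\Phi(x))$ for $x\ge0$. With $t=\Phi^{-1}(1-p)$, we get
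\[
\E[hF]\le pt+\E(F-t)_+\le pt+C\int_t^\infty\frac{\phi(x)}x\,dx\le p\Bigl(t+\frac Ct\Bigr).
\]
It remains to use $t^2=2\ln(1/p)-\ln\ln(1/p)+O(1)$.

\smallskip
(c) Fix $\rho$, define $H_i$ and $\zeta_i$ from $H^{(n)}$, and put
\[
R_n=\frac1n\sum_{i\le n}\zeta_i,\qquad Q_n=\frac1n\sum_{i\le n}H_i(y)H_i(y').
\]
These variables are bounded uniformly in $n$. Pass to a subsequence that realizes the upper limit and along which $R_n$ converges in law to some $R$. The $H_i(y)$ are independent, and so are the $H_i(y')$. Hence, by the law of large numbers, $Q_n$ converges in law to $Q=p^2+p(1-p)R\ge0$.

By \eqref{eq:overlap}, $\E R_n^k$ differs by $O_{k,p}(1/n)$ from the average of $\Stab_\rho[\chi_S\circ H^{(n)}]$ over $|S|=k$. In particular, all moments of $R$ are nonnegative.

The Bonami--Beckner inequality gives $\Stab_\rho[1_A]\le\Pr[A]^{2/(1+\rho)}$ for every event $A$ (see \cite[Chapter 9]{OD}). Apply it to $A=\bigcap_{i\in S}\{H_i=1\}$ with $|S|=k$. We get $\E Q^k\le p^{2k/(1+\rho)}$ for all $k$, and hence, almost surely,
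\[
R\le\theta:=\frac{p^{2/(1+\rho)}-p^2}{p(1-p)} .
\]
Also $R\ge-\theta$ almost surely, since otherwise the high odd moments of $R$ would be negative. So the upper limit in (c) is at most $\rho^{-d}\E R^d\le(\theta/\rho)^d$. Finally, $\theta/\rho\to2p\ln(1/p)/(1-p)$ as $\rho\to0$.
\end{proof}

\subsubsection{The factor $r(p)$}

We use two known results. The first is the edge-isoperimetric theorem \cite{Harper,Hart}: among Boolean functions with a given mean on a finite uniform cube, lexicographic segments minimize the sum of influences. By \eqref{eq:takagi}, it says that every such Boolean function $F$ satisfies
\begin{equation}\label{eq:harper}
\sum_j\Inf_j[F]\ge\tau(\E F)/2 .
\end{equation}
The second is Bourgain's theorem. It is dimension-free, so it extends from finite cubes to $\cC$ by approximation in $L^2$.

\begin{theorem}[Bourgain \cite{Bourgain}; Kindler, Kirshner and O'Donnell \cite{KKO}]\label{thm:bourgain}
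Let $k\ge1$ and $0<\delta<1/2$. If $h:\cC\to\{0,1\}$ satisfies $W^{>k}[h]\le c\delta/\sqrt k$, then $h$ agrees, outside a set of measure at most $\delta$, with a Boolean function of at most $2^{Ck}/\delta^C$ coordinates.
\end{theorem}

\begin{lemma}\label{lem:slope}
$\displaystyle\liminf_{\rho\to1}\frac{1-\sigma(\rho)}{1-\rho}\ge r(p)$.
\end{lemma}

\begin{proof}
For a Boolean $h$ of mean $p$, put $\Delta(h)=\sum_S\frac{1-\rho^{|S|}}{1-\rho}\hat h(S)^2$. We must show that $\Delta(h)\ge\tau(p)/2-o(1)$ as $\rho\to1$, uniformly in $h$. Since $\tau\le1$, we may assume that $\Delta(h)\le1$. For $k\le1/(1-\rho)$ we have $1-\rho^k\ge k(1-\rho)/2$, and so $W^{>k}[h]\le2/k$.

Fix a small $\delta>0$, and choose $k=k(\delta)$ with $2/k\le c\delta/\sqrt k$. Once $\rho\ge1-1/k$, Theorem~\ref{thm:bourgain} shows that $h$ is $\delta$-close to a function of a set $I$ of at most $N=N(\delta)$ coordinates. Let $h_x$ be the restriction of $h$ obtained by fixing the coordinates outside $I$ to a random $x$. Then $\E_x|\E h_x-p|\le2\delta$. Since $1-\rho^{|S|}\ge(1-\rho)\rho^N|S\cap I|$, inequality \eqref{eq:harper} gives
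\[
\Delta(h)\ge\rho^N\sum_{j\in I}\Inf_j[h]=\rho^N\,\E_x\sum_{j\in I}\Inf_j[h_x]\ge\frac{\rho^N}2\,\E_x\,\tau(\E h_x).
\]
As $\tau$ is continuous, $\E_x\tau(\E h_x)$ tends to $\tau(p)$ as $\delta\to0$, uniformly in $h$. Let $\rho\to1$ and then $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dilation}]
(a) For $k\le d$, we have $\sum_{D\le r'd}K(k,D)\ge\Pr[X_1+\dots+X_d\le r'd]$. This probability tends to $1$ by the law of large numbers. The claim follows from \eqref{eq:kernel} and the fact that the weight on level $0$ is preserved.

(b) By Lemma~\ref{lem:slope}, there are $\rho<1$ and $\beta<1$, depending only on $p$ and $r'$, with $\rho^{-r'}\sigma(\rho)<\beta$. By Proposition~\ref{prop:product},
\[
\inf_{|S|=d}W^{\le r'd}[\chi_S\circ H]\le\rho^{-r'd}\sigma(\rho)^d<\beta^d.\qedhere
\]
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Comparison with Gaussian Polynomials}

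Let $1,e_1,\dots,e_{q-1}$ be an orthonormal basis of $L^2(\Omega,\nu)$. Any $F:\Omega^n\to\R^N$ is a polynomial in the variables $e_j(x_i)$, in which each monomial has at most one factor for each $i$. Let $\tilde F$ be obtained by replacing these variables with independent standard Gaussians. The following comparison needs no assumption on the influences.

\begin{proposition}\label{prop:convex}
For every convex $\Psi:\R^N\to\R$,
\[
\E\,\Psi\bigl(T_{\sqrt{\Lambda(p)}}F\bigr)\le\E\,\Psi(\tilde F).
\]
For every space, the constant $\Lambda(p)$ is optimal up to a factor that tends to $1$ as $p\to0$.
\end{proposition}

\begin{proof}
Let $h$ be the gadget of Theorem~\ref{thm:main}. By Lemma~\ref{lem:monotone}, $\theta_\omega=\sqrt{\Lambda(p)/\Lambda(\nu_\omega)}\le1$. With new independent standard Gaussians $G'_\omega$, put
\[
\Gamma_j=\sum_\omega\sqrt{\nu_\omega}\,e_j(\omega)\Bigl(\theta_\omega G(z^\omega)+\sqrt{1-\theta_\omega^2}\,G'_\omega\Bigr).
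\]
The $\Gamma_j$ are independent standard Gaussians. By Lemma~\ref{lem:race},
\[
\E[G(z^\omega)v(h)]=\sqrt{\nu_\omega\Lambda(\nu_\omega)}\,(v(\omega)-\E v).
\]
Hence $\E[\Gamma_jv(h)]=\sqrt{\Lambda(p)}\,\E[e_jv]$ for all $v$, that is, $\E[\Gamma_j\mid h]=\sqrt{\Lambda(p)}\,e_j(h)$. Taking $n$ independent copies, we see that $T_{\sqrt{\Lambda(p)}}F$ is a conditional expectation of $\tilde F$. Jensen's inequality gives the first claim.

Suppose that the inequality holds with $\lambda$ in place of $\Lambda(p)$. Take $n=N=1$, let $F$ be the centered and normalized indicator of a smallest atom, and let $\Psi(x)=(x-t)_+$ with $t=\Phi^{-1}(1-p)$. Then $\sqrt{\lambda p(1-p)}-pt\le\phi(t)-pt$, and so $\lambda\le(2+o(1))p\ln(1/p)$.
\end{proof}

\subsection{Upper Bound on the Weight in Terms of the Influences}

Extending work of Talagrand and of Benjamini, Kalai and Schramm, Keller and Kindler \cite{KK} proved the following. If $g$ is Boolean on a finite uniform cube, $d\ge2$, and $\sum_j\Inf_j[g]^2\le w\le1$, then $W^d[g]\le C_d\,w\ln^{d-1}(e/w)$. This remains true on $\cC$ when $g$ has a finite sum of influences: fix at random all bits after the first $N$, and let $N\to\infty$.

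Apply this bound to the function $g$ of Theorem~\ref{thm:main} with $\epsilon=1/2$. Parts (a) and (b) together carry the corresponding application in \cite{Keller} over to all finite spaces.

\begin{proposition}
Let $f:\Omega^n\to\{0,1\}$ be nonconstant, and let $w=C\ln(1/p)\sum_i\Inf_i[f]^2$. If $w\le1$, then for every $d\ge2$,
\[
W^d[f]\le C_d'\,\Lambda(p)^{-d}\,w\ln^{d-1}(e/w),
\]
where $C_d'$ depends only on $d$.
\end{proposition}

\subsection{Fourier Tails}

Keller asked for upper bounds in order to transfer theorems about Fourier tails. The estimate needed for Bourgain's theorem is the following.

\begin{proposition}
On the biased cube with $p\le1/4$, for all $f$ and all $d\ge1$,
\[
W^{>2rd}[\Red_{h_p}(f)]\le W^{>d}[f]+e^{-cd\ell}\Var(f).
\]
\end{proposition}

\begin{proof}
Use \eqref{eq:mgfX} with $\theta=0$ and with $t$ a small positive constant. Since $r\ge\ell/2$, Markov's inequality gives $\Pr[X_1+\dots+X_d>2rd]\le e^{d(C\ell t^2-rt)}\le e^{-cd\ell}$. This bounds $\sum_{D>2rd}K(k,D)$ for all $k\le d$, and \eqref{eq:kernel} completes the proof.
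\end{proof}

For example, let $f$ be Boolean with $W^{>d}[f]\le\delta/\sqrt{d\ell}$, where $\delta\ge e^{-cd\ell/2}$. By Theorem~\ref{thm:bourgain} with $k=\lceil2rd\rceil$, the function $\Red_{h_p}(f)$ is $O(\delta)$-close to a function of $p^{-O(d)}$ bits. Take the conditional expectation given the blocks that contain these bits, and round it. This shows that $f$ is $O(\delta)$-close to a function of $p^{-O(d)}$ coordinates. We include this only to illustrate the transfer. Biased forms of Bourgain's theorem are known from direct proofs \cite{Hatami}, and Filmus and Minzer \cite{FM} prove tail theorems whose hypothesis has no factor depending on $p$.

\section{Discussion}\label{sec:discussion}

The lexicographic gadget goes back to \cite{BKKKL,FK}. Its Walsh coefficients, inequality \eqref{eq:keller}, and the approach of reducing to one coordinate are from \cite{Keller}, which is the closest earlier work. Formula \eqref{eq:kernel} is a form of the familiar rule for the noise stability of a composition (see \cite{OD}), so the content of Theorem~\ref{thm:kernel} lies in the estimates that are uniform in $p$, $k$ and $D$. The role of the Takagi function in the edge-isoperimetric problem is also well known (see \cite{Lev}).

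Sampling by the minimum of exponential variables is a classical device, also known as the Gumbel-max trick (see, e.g., \cite{ES}). For a uniform measure and $m\to\infty$, our gadget becomes the partition of Gaussian space by the largest coordinate, used by Frieze and Jerrum \cite{FJ}. The ranking by Hamming weight is suggested by the known fact that Hamming balls of small measure asymptotically maximize the first-level weight (see \cite{OD,Yu}). The use of hypercontractivity as an obstruction, as in Theorem~\ref{thm:opt}(c), is standard in non-interactive simulation \cite{KA}.

For general finite spaces, Wolff \cite{Wolff} showed that the smallest atom governs the hypercontractive constants, and we do not improve those constants. Van Handel \cite{vH} showed that every subgaussian vector is dominated in the convex order by a constant multiple of a Gaussian. His theorem can be used to obtain versions of Proposition~\ref{prop:convex} and Theorem~\ref{thm:main}(a) with $cp\ln(1/p)$ in place of $\Lambda(p)$, for an unspecified $c$. Our construction adds the asymptotically sharp constant and the control of the influences. Other encodings, with different aims, appear in \cite{KLM,GMNR,CG}.

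\medskip

Our optimality results concern measure-preserving maps that are chosen before $f$, with every input bit counted in the level. They do not restrict arguments that average over random uniform subcubes, as in \cite{DFH}. They do apply to the continuous cube, about which Keller also asked. The interval $[0,1]$ maps onto a $p$-biased bit for every $p$, and $\lambda_*(p)\to0$. So by Theorem~\ref{thm:opt}, no reduction to $[0,1]^{\N}$ satisfies an analogue of \eqref{eq:keller} with a positive constant.

By Theorem~\ref{thm:opt}(a), finding the best constant on any level of the biased cube is equivalent to maximizing the first-level weight of a set of measure $p$. The maximum is $1/4$ for $p=1/2$, $1/8$ for $p=1/4$ \cite{FWY}, and $3/64$ for $p=1/8$ \cite{FH}. Hence, for these three values of $p$, no reduction improves \eqref{eq:keller} on any level.

\medskip

We leave three questions open. Can the bound in Theorem~\ref{thm:opt}(c) be replaced by $\lambda_*(p)^d$? Does $c_d(\Omega)=c_1(\Omega)^d$ hold when $|\Omega|\ge3$? Finally, does the gadget of Theorem~\ref{thm:main} satisfy tail estimates like \eqref{eq:upper} on every finite space?

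\begin{thebibliography}{99}

\bibitem{Bourgain} J. Bourgain, On the distribution of the Fourier spectrum of Boolean functions, \emph{Israel J. Math.} 131 (2002), 269--276.

\bibitem{BKKKL} J. Bourgain, J. Kahn, G. Kalai, Y. Katznelson and N. Linial, The influence of variables in product spaces, \emph{Israel J. Math.} 77 (1992), 55--64.

\bibitem{BM} J. Bretagnolle and P. Massart, Hungarian constructions from the nonasymptotic viewpoint, \emph{Ann. Probab.} 17 (1989), 239--256.

\bibitem{CG} E. Chattopadhyay and M. Gurumukhani, A resolution of Friedgut's conjecture on influential coalitions, arXiv:2609.16401.

\bibitem{Cramer} H. Cram\'er, \emph{Mathematical Methods of Statistics}, Princeton University Press, 1946.

\bibitem{DFH} I. Dinur, Y. Filmus and P. Harsha, Sparse juntas on the biased hypercube, \emph{TheoretiCS} (2024), Article 18.

\bibitem{ES} P. S. Efraimidis and P. G. Spirakis, Weighted random sampling with a reservoir, \emph{Inform. Process. Lett.} 97 (2006), 181--185.

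\bibitem{FH} Y. Fang and H. Huang, Average pairwise Hamming distance of a subset in a hypercube, arXiv:2610.40486.

\bibitem{FM} Y. Filmus and D. Minzer, On the proof of Friedgut's DNF conjecture, arXiv:2611.40054.

\bibitem{FK} E. Friedgut and G. Kalai, Every monotone graph property has a sharp threshold, \emph{Proc. Amer. Math. Soc.} 124 (1996), 2993--3002.

\bibitem{FJ} A. Frieze and M. Jerrum, Improved approximation algorithms for MAX $k$-CUT and MAX BISECTION, \emph{Algorithmica} 18 (1997), 67--81.

\bibitem{FWY} F.-W. Fu, V. K. Wei and R. W. Yeung, On the minimum average distance of binary codes: linear programming approach, \emph{Discrete Appl. Math.} 111 (2001), 263--281.

\bibitem{GMNR} U. Girish, K. Mittal, B. Nehoran and R. Raz, Distributional variants of the Aaronson--Ambainis conjecture, arXiv:2609.35327.

\bibitem{vH} R. van Handel, On the subgaussian comparison theorem, arXiv:2512.18588.

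\bibitem{Harper} L. H. Harper, Optimal assignments of numbers to vertices, \emph{J. Soc. Indust. Appl. Math.} 12 (1964), 131--135.

\bibitem{Hart} S. Hart, A note on the edges of the $n$-cube, \emph{Discrete Math.} 14 (1976), 157--163.

\bibitem{Hatami} H. Hatami, A remark on Bourgain's distributional inequality on the Fourier spectrum of Boolean functions, \emph{Online J. Anal. Comb.} 1 (2006).

\bibitem{KA} S. Kamath and V. Anantharam, On non-interactive simulation of joint distributions, \emph{IEEE Trans. Inform. Theory} 62 (2016), 3419--3435.

\bibitem{Keller} N. Keller, A simple reduction from a biased measure on the discrete cube to the uniform measure, \emph{European J. Combin.} 33 (2012), 1943--1957; arXiv:1001.1167.

\bibitem{KK} N. Keller and G. Kindler, Quantitative relation between noise sensitivity and influences, \emph{Combinatorica} 33 (2013), 45--71.

\bibitem{KLM} N. Keller, N. Lifshitz and O. Marcus, Sharp hypercontractivity for global functions, arXiv:2307.01356.

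\bibitem{KKO} G. Kindler, N. Kirshner and R. O'Donnell, Gaussian noise sensitivity and Fourier tails, \emph{Israel J. Math.} 225 (2018), 71--109.

\bibitem{Lev} V. F. Lev, Edge-isoperimetric problem for Cayley graphs and generalized Takagi functions, \emph{SIAM J. Discrete Math.} 29 (2015), 2389--2411.

\bibitem{OD} R. O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press, 2014.

\bibitem{Pinelis} I. Pinelis, Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition, \emph{Ann. Statist.} 22 (1994), 357--368.

\bibitem{Sampford} M. R. Sampford, Some inequalities on Mill's ratio and related functions, \emph{Ann. Math. Statist.} 24 (1953), 130--132.

\bibitem{Wolff} P. Wolff, Hypercontractivity of simple random variables, \emph{Studia Math.} 180 (2007), 219--236.

\bibitem{Yu} L. Yu, On average distance, level-1 Fourier weight, and Chang's lemma, arXiv:2504.02593.

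\end{thebibliography}

\end{document}
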